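# A Short Convergence Analysis of the Sinkhorn-type Algorithm for Computing the LM Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LM rate is an achievable rate for a channel whose decoder uses a fixed, possibly mismatched, metric. Wu *et al.* compute it by combining Sinkhorn scaling with a projected gradient step on one multiplier, and their main theorem bounds the dual error after $\ell$ iterations by $O(1/\ell)$. In this work, we give a short proof of that theorem. The key observation is that the column scaling and the gradient step together do at least as well as a joint proximal step in both variables. A single trial point then yields the error recursion, with no estimate of residuals or of the progress made by individual updates. The proof is self-contained and covers the same step sizes, with a constant no larger than the original one. It needs no symmetry of the decoding metric.

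**Index Terms.** Convergence rate, LM rate, mismatched decoding, optimal transport, Sinkhorn algorithm.

## I. Introduction

A receiver that does not know the channel law, or cannot afford to use it, decodes with some other metric. The best rate attainable in this way is the mismatch capacity, and the LM rate is one of its standard lower bounds [3], [4]. Evaluating the LM rate means maximizing entropy over joint distributions with given marginals and one further linear inequality.

Following [2], Wu *et al.* [1] treat this as a constrained optimal transport (OT) problem. Their algorithm scales the rows, scales the columns, and then takes a projected gradient step on the multiplier of the inequality. Their main result [1, Thm. 2] is an explicit $O(1/\ell)$ bound on the dual error.

The proof in [1] adapts the analyses of Dvurechensky *et al.* [5] and Huang *et al.* [6], and uses five lemmas and a uniqueness theorem. It bounds the progress of each of the last two updates from below by a residual, bounds the error from above by the same residuals, and combines the two. Because the residuals belong to different points, the derivative in the multiplier must also be carried across the column update.

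We know of no other proof for this algorithm. Peyré [7] develops the residual method for two exactly solved blocks. Tang *et al.* [8] bound stationarity for a greedy variant of a different constrained scheme. The general theory of mixed block updates [9, Sec. 3] assumes a Lipschitz gradient and strongly convex subproblems, and neither holds globally here.

In this work, we avoid residuals. After the column update, the gradient in the column variables is zero. The tangent line used by the gradient step therefore lies below the objective for *every* value of those variables. As a result, the new iterate can be compared with any trial point in the last two blocks, and we choose one that lies part of the way to the optimum. This removes the separate descent estimates, the transfer of the derivative, and their recombination. The Hessian kernel computation and the symmetry assumption of [1] are not needed either.

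The tools are classical, and the contribution is their combination for this three-block iteration. Eliminating an exactly minimized block is familiar from alternating minimization [9, Sec. 5], [10]. Comparison with a point on the segment to the optimum is Nesterov's argument for the proximal gradient method [11]; see also [12]. Hoeffding's variance bound [13] takes the place of Pinsker's inequality. From [1] we keep the Taylor bound in the multiplier and the oscillation bound on the column variables, the latter going back to [5, Lemma 1]. All of these estimates are proved below.

Section II states the problem and Section III recalls the algorithm. Section IV contains the theorem and its proof, and Section V concludes. The three lemmas are proved in the Appendix.

## II. Preliminary

### A. Notations

Vectors are bold, and a superscript $\ell$ is an iteration index. Logarithms are natural and act entrywise on vectors. We write $[x]_+=\max\{x,0\}$ and set $1/0=+\infty$. For a finite array, $\operatorname{osc}(\cdot)$ is its largest entry minus its smallest.

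### B. LM Rate

Consider a channel with inputs $x_1,\dots,x_M$ and outputs $y_1,\dots,y_N$, after discretization if necessary. Let $p_i=P_X(x_i)$ and $q_j=P_Y(y_j)$. The decoding metric $d_{ij}=d(x_i,y_j)$ satisfies $0\le d_{ij}\le M_D$, where $M_D>0$. Put $T=\mathbb E_{P_{XY}}[d(X,Y)]$. The LM rate is $H(X)+H(Y)$ plus the value of

$$
\min_{Q_{ij}\ge0}\ \sum_{i,j}Q_{ij}\log Q_{ij}
\quad\text{s.t.}\quad
\sum_jQ_{ij}=p_i,\quad \sum_iQ_{ij}=q_j,\quad \sum_{i,j}d_{ij}Q_{ij}\le T. \tag{1}
$$

## III. The Sinkhorn-type Algorithm

**Algorithm 1** ([1]). Fix a step size $\tau>0$. Start from $\boldsymbol\phi=\mathbf 1_M$, $\boldsymbol\psi=\mathbf 1_N$, $\lambda=1$, and repeat:

1. $\phi_i\leftarrow p_i\big/\sum_j\psi_j\exp(-\lambda d_{ij})$ for all $i$;
2. $\psi_j\leftarrow q_j\big/\sum_i\phi_i\exp(-\lambda d_{ij})$ for all $j$;
3. $\lambda\leftarrow\big[\lambda+\tau\big(\sum_{i,j}d_{ij}\phi_i\psi_j\exp(-\lambda d_{ij})-T\big)\big]_+$.

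## IV. Convergence of the Sinkhorn-type Algorithm

### A. Dual Form of the LM Rate

Write $\phi_i=\exp(-\alpha_i-\frac12)$, $\psi_j=\exp(-\beta_j-\frac12)$ and $\boldsymbol z=(\boldsymbol\alpha,\boldsymbol\beta,\lambda)$. The dual of (1) is to minimize, subject to $\lambda\ge0$, the smooth convex function

$$
g(\boldsymbol z)=\sum_{i,j}\mathcal Q_{ij}(\boldsymbol z)+\langle\boldsymbol\alpha,\boldsymbol p\rangle+\langle\boldsymbol\beta,\boldsymbol q\rangle+\lambda T,
\qquad
\mathcal Q_{ij}(\boldsymbol z)=\exp(-\alpha_i-\beta_j-\lambda d_{ij}-1). \tag{2}
$$

Its partial derivatives are

$$
\partial_{\alpha_i}g=p_i-\sum_j\mathcal Q_{ij},\qquad
\partial_{\beta_j}g=q_j-\sum_i\mathcal Q_{ij},\qquad
\partial_\lambda g=T-\sum_{i,j}d_{ij}\mathcal Q_{ij}. \tag{3}
$$

One iteration passes through the points

$$
\boldsymbol z^\ell\ \longrightarrow\
\boldsymbol u^\ell=(\boldsymbol\alpha^{\ell+1},\boldsymbol\beta^\ell,\lambda^\ell)\ \longrightarrow\
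\boldsymbol w^\ell=(\boldsymbol\alpha^{\ell+1},\boldsymbol\beta^{\ell+1},\lambda^\ell)\ \longrightarrow\
\boldsymbol z^{\ell+1}.
$$

By (3), the three steps of Algorithm 1 say that

$$
\nabla_{\boldsymbol\alpha}g(\boldsymbol u^\ell)=\mathbf 0,\qquad
\nabla_{\boldsymbol\beta}g(\boldsymbol w^\ell)=\mathbf 0,\qquad
\lambda^{\ell+1}=[\lambda^\ell-\tau\,\partial_\lambda g(\boldsymbol w^\ell)]_+. \tag{4}
$$

In particular, $g(\boldsymbol u^\ell)\le g(\boldsymbol z^\ell)$, and both $\mathcal Q(\boldsymbol u^\ell)$ and $\mathcal Q(\boldsymbol w^\ell)$ have total mass one.

### B. Property of the Optimal Point

We use three hypotheses of [1]. They appear there as Assumption 1, Remark 2, and the step-size rule with the constant of Appendix C.

**Assumption 1.** All $p_i$ and $q_j$ are positive.

**Assumption 2.** The minimum of $g$ subject to $\lambda\ge0$ is attained at some $\boldsymbol z^*=(\boldsymbol\alpha^*,\boldsymbol\beta^*,\lambda^*)$.

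**Assumption 3.** The step size satisfies $\tau\le1/L_\lambda$, where $L_\lambda=\sup_\ell M_D^2\exp(M_D|\lambda^{\ell+1}-\lambda^\ell|)$.

For $0\le T\le M_D$, (3) and (4) give $|\lambda^{\ell+1}-\lambda^\ell|\le\tau M_D$. Every $\tau\le1/(2M_D^2)$ then satisfies Assumption 3.

Below, $\boldsymbol z^*$ may be any minimizer. Its optimality conditions are

$$
\nabla g(\boldsymbol z^*)=(\mathbf 0,\mathbf 0,\sigma),\qquad \sigma\ge0,\qquad \sigma\lambda^*=0. \tag{5}
$$

### C. Analysis of the Convergence Rate

Let $e^\ell=g(\boldsymbol z^\ell)-g(\boldsymbol z^*)$ be the error and let $R=\sup_\ell\lambda^\ell$. The constant defined in [1, Apps. D and E], where $R/2$ is called $M_\lambda$, is

$$
S_0=\max\Big\{\frac{R}{2\tau L_\lambda},\ \frac{2M_D}{L_\lambda},\ RM_D+\operatorname{osc}(\log\boldsymbol p),\ RM_D+\operatorname{osc}(\log\boldsymbol q)\Big\}. \tag{6}
$$

Our argument produces the constants

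$$
S=RM_D+\operatorname{osc}(\log\boldsymbol q),\qquad K=\frac92S^2+\frac{2R^2}{\tau}. \tag{7}
$$

**Theorem 1.** *Under Assumptions 1–3, $R$ is finite and, for every $\ell\ge0$,*

$$
\frac1{e^\ell}\ \ge\ \frac1{e^0}+\frac{\ell}{K}\ \ge\ \frac1{e^0}+\frac{\ell}{8S_0^2(1+L_\lambda)}. \tag{8}
$$

*Hence, for every $\varepsilon>0$, Algorithm 1 achieves $e^\ell\le\varepsilon$ whenever*

$$
\ell\ \ge\ 8S_0^2(1+L_\lambda)\Big(\frac1\varepsilon-\frac1{e^0}\Big). \tag{9}
$$

**Remark 1.** In [1, Thm. 2], condition (9) is printed with the inequality reversed and the factor $8S_0^2(1+L_\lambda)$ inverted. This is a misprint, since it would admit $\ell=0$ for every $\varepsilon<e^0$. The proof there ends with the outer inequality of (8), which gives (9).

The proof uses three lemmas. Lemma 1 merges the last two updates, and Lemma 2 applies it at one trial point. Lemma 3 shows that the constants are finite.

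**Lemma 1.** *For all $\ell\ge0$, $\boldsymbol\beta\in\mathbb R^N$ and $\lambda\ge0$,*

$$
g(\boldsymbol z^{\ell+1})\le g(\boldsymbol\alpha^{\ell+1},\boldsymbol\beta,\lambda)+\frac{(\lambda-\lambda^\ell)^2}{2\tau}. \tag{10}
$$

See Appendix A for the proof.

**Lemma 2.** *For all $\ell\ge0$ and $t\in[0,1]$,*

$$
e^{\ell+1}\le(1-t)\,e^\ell+\frac{t^2}{4}K_\ell, \tag{11}
$$

*where*

$$
K_\ell=\frac12\Big(\operatorname{osc}(\boldsymbol\beta^*-\boldsymbol\beta^\ell)+M_D|\lambda^*-\lambda^\ell|\Big)^2+\frac2\tau(\lambda^*-\lambda^\ell)^2.
$$

See Appendix B for the proof. The choice $t=0$ shows that $e^\ell$ is nonincreasing.

**Lemma 3.** *$R$ is finite. If $e^\ell\to0$, then some minimizer has $\lambda^*\le R$.*

See Appendix C for the proof.

***Proof of Theorem 1.*** By Lemma 3, $R<\infty$. Suppose for now that $\lambda^*\le R$, so that $|\lambda^*-\lambda^\ell|\le R$.

We first show that $K_\ell\le K$. At any point where $\nabla_{\boldsymbol\beta}g=\mathbf 0$, (3) gives

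$$
\beta_j=-1-\log q_j+\log\sum_i\exp(-\alpha_i-\lambda d_{ij}).
$$

As $j$ varies, the last term changes by at most $\lambda M_D$. Applying this at $\boldsymbol z^*$ and at $\boldsymbol w^{\ell-1}$ gives $\operatorname{osc}(\boldsymbol\beta^*)\le S$ and $\operatorname{osc}(\boldsymbol\beta^\ell)\le S$ for $\ell\ge1$. Also $\operatorname{osc}(\boldsymbol\beta^0)=0$. Therefore $K_\ell\le\frac12(3S)^2+2R^2/\tau=K$.

Next we claim that

$$
\frac1{e^{\ell+1}}\ge\frac1{e^\ell}+\frac1K. \tag{12}
$$

We may assume $e^{\ell+1}>0$, and hence $e^\ell>0$.

- If $e^\ell\le K/2$, take $t=2e^\ell/K$ in (11). Then $e^{\ell+1}\le e^\ell(1-e^\ell/K)$, and (12) follows from $1/(1-x)\ge1+x$ for $x<1$.
- If $e^\ell>K/2$, take $t=1$. Then $1/e^{\ell+1}\ge4/K>1/e^\ell+1/K$.

Summing (12) proves the first inequality in (8).

It remains to justify $\lambda^*\le R$. For an arbitrary minimizer, the same argument with $\max\{R,\lambda^*\}$ in place of $R$ shows that $e^\ell\to0$. Lemma 3 then supplies a minimizer with $\lambda^*\le R$, and $e^\ell$ does not depend on which minimizer is used.

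Finally, (6) gives $S\le S_0$ and $R\le2\tau L_\lambda S_0$. Since $\tau L_\lambda\le1$,

$$
K\le\tfrac92S_0^2+8\tau L_\lambda^2S_0^2\le8S_0^2(1+L_\lambda).
$$

This is the second inequality in (8), and (9) follows. ∎

## V. Conclusion

We proved the convergence theorem of [1] for the same algorithm and step sizes, with a constant no larger and without the symmetry assumption. The rate comes from the single inequality (11), which compares a whole iteration with a partial move toward the optimum. As in [1], the constant depends on the largest multiplier along the iteration, and the dual minimum is assumed to be attained.

## Appendix: Proofs

### A. Proof of Lemma 1

Put $G=\partial_\lambda g(\boldsymbol w^\ell)$ and $\Delta=\lambda^{\ell+1}-\lambda^\ell$. Since $\mathcal Q(\boldsymbol w^\ell)$ has mass one, on the segment from $\boldsymbol w^\ell$ to $\boldsymbol z^{\ell+1}$ we have

$$
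\partial_\lambda^2g=\sum_{i,j}d_{ij}^2\mathcal Q_{ij}\le M_D^2\exp(M_D|\Delta|)\le L_\lambda\le\frac1\tau.
$$

Therefore

$$
\begin{aligned}
g(\boldsymbol z^{\ell+1})
&\le g(\boldsymbol w^\ell)+G\Delta+\frac{\Delta^2}{2\tau}\\
&\le g(\boldsymbol w^\ell)+G(\lambda-\lambda^\ell)+\frac{(\lambda-\lambda^\ell)^2}{2\tau}\\
&\le g(\boldsymbol\alpha^{\ell+1},\boldsymbol\beta,\lambda)+\frac{(\lambda-\lambda^\ell)^2}{2\tau}.
\end{aligned}
$$

The first line is Taylor's formula. The second holds because $\lambda^{\ell+1}=[\lambda^\ell-\tau G]_+$ minimizes that quadratic over $\lambda\ge0$. The third is the tangent inequality for the convex function $g$ at $\boldsymbol w^\ell$, where $\nabla_{\boldsymbol\beta}g=\mathbf 0$. ∎

### B. Proof of Lemma 2

Put $\boldsymbol b=\boldsymbol\beta^*-\boldsymbol\beta^\ell$, $s=\lambda^*-\lambda^\ell$ and $\xi_{ij}=b_j+s\,d_{ij}$. Let

$$
c(t)=\log\sum_{i,j}\mathcal Q_{ij}(\boldsymbol u^\ell)\exp(-t\xi_{ij}).
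$$

We move $(\boldsymbol\beta,\lambda)$ a fraction $t$ of the way to the optimum, and add $c(t)$ to every $\beta_j$ so that $\mathcal Q$ keeps mass one. By (2), the objective at this trial point is

$$
f(t):=g\big(\boldsymbol\alpha^{\ell+1},\ \boldsymbol\beta^\ell+t\boldsymbol b+c(t)\mathbf 1_N,\ \lambda^\ell+ts\big)
=g(\boldsymbol u^\ell)+t\big(\langle\boldsymbol b,\boldsymbol q\rangle+sT\big)+c(t).
$$

We have $f(0)=g(\boldsymbol u^\ell)$. By (3), the identity $\nabla_{\boldsymbol\alpha}g(\boldsymbol u^\ell)=\mathbf 0$, and convexity,

$$
f'(0)=\langle\boldsymbol b,\boldsymbol q\rangle+sT-\sum_{i,j}\mathcal Q_{ij}(\boldsymbol u^\ell)\,\xi_{ij}
=\langle\nabla g(\boldsymbol u^\ell),\boldsymbol z^*-\boldsymbol u^\ell\rangle
\le g(\boldsymbol z^*)-g(\boldsymbol u^\ell).
$$

Moreover, $f''(t)=c''(t)$ is the variance of $\xi$ under the probability weights $\mathcal Q_{ij}(\boldsymbol u^\ell)\exp(-t\xi_{ij}-c(t))$. Every $\xi_{ij}$ lies within $\operatorname{osc}(\xi)/2$ of the midpoint of the range of $\xi$, so $f''\le\operatorname{osc}(\xi)^2/4$.

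Since $\lambda^\ell+ts\ge0$ for $t\in[0,1]$, Lemma 1 and Taylor's formula give

$$
g(\boldsymbol z^{\ell+1})\le f(t)+\frac{t^2s^2}{2\tau}
\le(1-t)\,g(\boldsymbol u^\ell)+t\,g(\boldsymbol z^*)+t^2\Big(\frac{\operatorname{osc}(\xi)^2}{8}+\frac{s^2}{2\tau}\Big).
$$

Subtract $g(\boldsymbol z^*)$, and use $g(\boldsymbol u^\ell)\le g(\boldsymbol z^\ell)$ and $\operatorname{osc}(\xi)\le\operatorname{osc}(\boldsymbol b)+M_D|s|$. This gives (11). ∎

### C. Proof of Lemma 3

Let $v^\ell_{ij}=(\alpha_i^\ell-\alpha_i^*)+(\beta_j^\ell-\beta_j^*)+(\lambda^\ell-\lambda^*)d_{ij}$ and $h(v)=\exp(-v)-1+v$. By (2), (3), (5) and the monotonicity of $e^\ell$,

$$
\sum_{i,j}\mathcal Q_{ij}(\boldsymbol z^*)\,h(v_{ij}^\ell)+\sigma\lambda^\ell=e^\ell\le e^0.
$$

The weights $\mathcal Q_{ij}(\boldsymbol z^*)$ are positive and $\sigma\lambda^\ell\ge0$. The continuous function $h$ is positive except at $0$ and tends to infinity as $|v|\to\infty$. Hence each sequence $v_{ij}^\ell$ is bounded, and it tends to $0$ if $e^\ell\to0$.

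Suppose that $\kappa=d_{ij}-d_{i1}-d_{1j}+d_{11}$ is nonzero for some $(i,j)$. Then

$$
\kappa\,(\lambda^\ell-\lambda^*)=v^\ell_{ij}-v^\ell_{i1}-v^\ell_{1j}+v^\ell_{11}.
$$

Thus $R<\infty$, and $e^\ell\to0$ implies $\lambda^*=\lim_\ell\lambda^\ell\le R$.

Otherwise $d_{ij}=d_{i1}+d_{1j}-d_{11}$ for all $i,j$, so every $\mathcal Q(\boldsymbol z)$ has rank one. A positive rank-one matrix with row sums $\boldsymbol p$ has all its columns proportional to $\boldsymbol p$. Scaling its column sums to $\boldsymbol q$ therefore gives $\boldsymbol p\boldsymbol q^\top$. Hence $\mathcal Q(\boldsymbol w^\ell)=\boldsymbol p\boldsymbol q^\top=\mathcal Q(\boldsymbol z^*)$, and (3) and (5) give $\nabla g(\boldsymbol w^\ell)=(\mathbf 0,\mathbf 0,\sigma)$. By (4), $\lambda^\ell$ is nonincreasing, so $R=\lambda^0$. If $\sigma>0$, then $\lambda^*=0$. If $\sigma=0$, then $\boldsymbol w^0$ is itself a minimizer, and its multiplier is $R$. ∎
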